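\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Var}{\operatorname{\mathbf{Var}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Piv}{\mathrm{Piv}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\DHsq}{D_{\mathrm{H}}^2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}

\title{Instance-optimal quantum principal component analysis}
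\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the leading eigenspaces of a mixed state can be learned from $n$ copies, for every spectrum $\alpha_1\ge\cdots\ge\alpha_d$, every dimension, and every $n$.
\begin{itemize}
\item Keyl's measurement finds the top-$k$ eigenspace with expected squared error at most $\frac1{n+1}\sum_{i\le k<j}\frac{\alpha_i}{(\alpha_i-\alpha_j)^2}$. The sum is the optimal large-$n$ constant, so this limit is attained with no lower-order terms and no assumption on $n$.
\item In all regimes, the optimal error is within a factor of $5$ of an explicit minimum cut. Keyl's measurement achieves the cut without knowing $\alpha$.
\item A similar formula holds when the output and target spaces have different dimensions. It gives the optimal risk, up to universal constants, for every loss that is monotone in the eigenvector overlaps. One measurement attains all these risks at once.
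\end{itemize}
As an application, we show that $\Theta(kd/\eps+k^2\tau/\eps^2)$ copies are necessary and sufficient to come within $\eps$ of the best rank-$k$ approximation in Hellinger-squared distance, for states with tail mass at most $\tau$.

The first result comes from a new property of the RSK algorithm: the O'Donnell--Wright bound on the longest union of $k$ increasing subsequences of a random word can be differentiated.
\end{abstract}

\section{Introduction}

\emph{Quantum principal component analysis} (PCA) is the task of learning the large eigenvalues of a state $\rho\in\C^{d\times d}$, together with their eigenvectors, by measuring $\rho^{\otimes n}$. This paper concerns the eigenvectors. We allow arbitrary entangled measurements and ask for a classical description of the answer.

\begin{definition}
Let $\rho=\sum_i\alpha_iv_iv_i^\dagger$, where $\alpha_1\ge\cdots\ge\alpha_d$ and $(v_i)$ is an orthonormal basis, and let $P_m=\sum_{i\le m}v_iv_i^\dagger$. The \emph{leakage} of a rank-$k$ projector $Q$ is
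\[
\Delta_m(Q)=\min\{k,m\}-\tr(QP_m).
\]
For $1\le k,m<d$, let $\Opt_{k,m}=\Opt_{k,m}(\alpha,n)$ be the infimum of $\sup_{(v_i)}\E\Delta_m(Q)$ over all measurements of $\rho^{\otimes n}$ that output a rank-$k$ projector $Q$. The measurement may depend on $\alpha$.
\end{definition}

The leakage is the sum of the squared sines of the principal angles between the two spaces. For $k=m$ it equals $\frac12\|Q-P_k\|_F^2$.

The eigenvalue side of the problem is governed by the RSK algorithm. Weak Schur sampling of $\rho^{\otimes n}$ returns a Young diagram $\lambda$ distributed as the RSK shape of a word of $n$ independent letters drawn from $\alpha$. O'Donnell and Wright, extending a limit theorem of Its, Tracy, and Widom~\cite{ITW01}, showed that the asymptotic bias of $\lambda$ bounds its bias at every $n$.

\begin{theorem}[{\cite[Theorem~1.13]{OW17}}]\label{thm:ITW}
The excess $\E[\lambda_1+\cdots+\lambda_k]-(\alpha_1+\cdots+\alpha_k)n$ is nondecreasing in $n$. If the $\alpha_i$'s are distinct, it converges to
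\[
\Phi_k(\alpha)=\sum_{i\le k<j}\frac{\alpha_j}{\alpha_i-\alpha_j}.
\]
\end{theorem}

For eigenvectors, a picture this precise has been available in the \emph{asymptotic} regime, where $d$ and a nondegenerate $\alpha$ are fixed and $n\to\infty$. There, local asymptotic normality~\cite{KG09} turns each pair $i<j$ into a displaced thermal mode, and measuring this mode rotates $v_i$ into $v_j$ by a mean squared angle of
\begin{equation}\label{eq:c}
c_{ij}=\frac{\alpha_i}{n(\alpha_i-\alpha_j)^2}.
\end{equation}
(We set $c_{ij}=\infty$ if $\alpha_i=\alpha_j$.) The sum $\sum_{i\le k<j}c_{ij}$ is the Holevo bound for estimating $P_k$. In the \emph{nonasymptotic} regime, the known PCA guarantees~\cite{OW16,OW17,PSTW26} see the spectrum only through coarse parameters, such as the tail mass $\alpha_{>k}=\alpha_{k+1}+\cdots+\alpha_d$. Our goal is to find the optimal error for each individual $\alpha$ and $n$.

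\subsection{A nonasymptotic theory of eigenspace estimation}

Keyl's measurement~\cite{Key06} outputs an ordered orthonormal basis $u_1,\dots,u_d$. For any such basis we write $Q_k=\sum_{a\le k}u_au_a^\dagger$. Our first result says that the asymptotic picture is an upper bound for all $n$, separately for each unwanted eigenvector.

\begin{theorem}\label{thm:keyl}
If $\alpha_j<\alpha_k$, then Keyl's measurement satisfies
\[
\E[v_j^\dagger Q_kv_j]\le\frac1{n+1}\sum_{i\le k}\frac{\alpha_i}{(\alpha_i-\alpha_j)^2}=\frac1{n+1}\cdot\frac{\partial\Phi_k}{\partial\alpha_j}.
\]
\end{theorem}

When some eigenvalues are close, it is cheaper to give up on their eigenvectors, at a cost of $1$ each. This leads to the following quantity.

\begin{definition}
For an array $(c_{ij})_{i<j}$ and $k\le m$, let
\[
\Cut_{k,m}(c)=\Cut_{m,k}(c)=\min_{0\le a\le k,\ m\le b\le d}\Big\{(k-a)+(b-m)+\sum_{i\le a,\ j>b}c_{ij}\Big\}.
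\]
\end{definition}

No measurement can do much better, even one that is told the spectrum.

\begin{theorem}\label{thm:main}
Let $c$ be as in~\eqref{eq:c}. For all $\alpha$, $k$, and $n\ge1$, Keyl's measurement satisfies
\[
\tfrac15\Cut_{k,k}(c)\le\Opt_{k,k}\le\E\Delta_k(Q_k)\le\Cut_{k,k}(c).
\]
Furthermore, if every row sum and column sum of $(c_{ij})_{i\le k<j}$ is at most $\eta$, then
\[
\frac1{1+4\eta}\sum_{i\le k<j}c_{ij}\le\Opt_{k,k}\le\sum_{i\le k<j}c_{ij}.
\]
\end{theorem}

The second statement gives the exact leading constant whenever $\eta\to0$, however $d$, $k$, and $\alpha$ vary with $n$. The first shows, for instance, that for $\eps<1/5$ the number of copies needed to learn the top eigenvector to expected infidelity $\eps$ is
\[
\Theta\Big(\frac1\eps\sum_{j>1}\frac{\alpha_1}{(\alpha_1-\alpha_j)^2}\Big).
\]
For $\alpha=(\frac12+d^{-1/2},\frac12-d^{-1/2},0,\dots,0)$ this is $\Theta(d/\eps)$, the same as for a pure state. In comparison, operator-norm tomography with the Davis--Kahan theorem gives $O(d^2/\eps)$. Dividing the bound of~\cite[Corollary~5.2]{OW17} by the gap gives $O(d^{3/2}/\eps)$.

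\subsection{Unequal ranks and general losses}

Often one does not need $P_k$ itself. It may be enough to find $k$ directions inside the top-$m$ eigenspace, or a somewhat larger space containing it. The slack $|k-m|$ turns out to act like an extra squared gap. For $\ell\ge1$, define
\begin{equation}\label{eq:cl}
c^{(\ell)}_{ij}=\frac1{n(\sqrt{\alpha_i}-\sqrt{\alpha_j})^2+\ell}.
\end{equation}

\begin{theorem}\label{thm:km}
There is a measurement, depending only on $n$ and $d$, which outputs an orthonormal basis with the following property. For all $\alpha$, $k$, and $m$, with $\ell=|k-m|+1$,
\[
\tfrac1{160}\Cut_{k,m}(c^{(\ell)})\le\Opt_{k,m}\le\E\Delta_m(Q_k)\le10\,\Cut_{k,m}(c^{(\ell)}).
\]
\end{theorem}

The leakages generate the usual losses for PCA and tomography. Given nonincreasing sequences $f,g\in\mathbb{R}^d$, define the loss of a basis $(u_a)$ to be
\[
\Loss_{f,g}=\sum_if_ig_i-\sum_{a,i}f_ag_i\,|u_a^\dagger v_i|^2.
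\]

\begin{corollary}\label{cor:loss}
For all $\alpha$, $n$, $f$, and $g$, the minimax value of $\E\Loss_{f,g}$ over states of spectrum $\alpha$ is between $\frac1{160}$ and $10$ times
\[
\sum_{k,m<d}(f_k-f_{k+1})(g_m-g_{m+1})\,\Cut_{k,m}\big(c^{(|k-m|+1)}\big).
\]
The measurement of Theorem~\ref{thm:km} achieves the upper bound for all $\alpha$, $f$, and $g$ simultaneously.
\end{corollary}

If $f$ is the indicator of $[k]$ and $g=\alpha$, the loss is $\tr(\rho P_k)-\tr(\rho Q_k)$, the mass that $Q_k$ fails to capture. If $f=g=\sqrt\alpha$, it is half the Hellinger-squared distance $\DHsq(\widehat\rho,\rho)=\|\sqrt{\widehat\rho}-\sqrt\rho\|_F^2$ for $\widehat\rho=\sum_a\alpha_au_au_a^\dagger$. On states, $\DHsq$ agrees with infidelity up to constants, and rounding any estimate to the nearest state of spectrum $\alpha$ costs a factor of at most $4$. So Corollary~\ref{cor:loss} also gives the optimal infidelity of full tomography for every prescribed spectrum.

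\subsection{Low-rank approximation}

The best rank-$k$ approximation of $\rho$ has Hellinger-squared error $\alpha_{>k}$. O'Donnell and Wright~\cite[Theorem~1.19]{OW17} came within $O(kd/n+k\sqrt{\alpha_{>k}/n})\cdot\min\{k,\ln n\}$ of this value. More recently, Pelecanos, Spilecki, Tang, and Wright~\cite[Theorem~1.6]{PSTW26} achieved Bures distance $\sqrt{\alpha_{>k}}+O(\sqrt{kd/n})$, and noted that a stronger conjectured bound cannot hold. Their result has no logarithm, but its square contains the larger cross term $\sqrt{\alpha_{>k}kd/n}$. We find the optimal rate.

\begin{theorem}\label{thm:pca}
There is an algorithm that, given $k$ and $n$ copies of any $\rho$, outputs a positive semidefinite $\widehat\rho$ of rank at most $k$ with
\[
\E\DHsq(\widehat\rho,\rho)\le\alpha_{>k}+O\Big(\frac{kd}n+k\sqrt{\frac{\alpha_{>k}}n}\Big).
\]
Conversely, let $2\le k\le d/2$, $n\ge kd$, and $0\le\tau\le\frac14$. For every algorithm with output of this form, there is a state with $\alpha_{>k}\le\tau$ on which
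\[
\E\DHsq(\widehat\rho,\rho)\ge\alpha_{>k}+\frac1{10}\max\Big\{\frac{kd}n,\ k\sqrt{\frac\tau n}\Big\}.
\]
\end{theorem}

Thus for $2\le k\le d/2$ and small $\eps$, excess error $\eps$ takes $\Theta(kd/\eps+k^2\tau/\eps^2)$ copies. Since Bures distance is at most Hellinger distance, the upper bound also implies that of~\cite{PSTW26}, by Markov's inequality.

\subsection{Techniques}

Theorem~\ref{thm:keyl} is proved combinatorially. Call a position in a word \emph{pivotal} if deleting it shortens the longest union of $k$ increasing subsequences. We bound $\E[v_j^\dagger Q_kv_j]$ by the probability that a letter $j$, inserted at a random place in a random word, is pivotal. A path-crossing argument shows that, for a suitable ordering of the alphabet, pivotal $j$'s stay pivotal when we discard the other unwanted letters and lengthen the word. We may therefore send the length to infinity, where Theorem~\ref{thm:ITW} controls the answer.

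The lower bound in Theorem~\ref{thm:main} applies a Cram\'er--Rao inequality to each pair $(i,j)$ and adds the results along a maximum flow. This is not enough when $k\ne m$, because the output can then spread itself thinly over the eigenvectors between $k$ and $m$. We treat those eigenvectors together, using a Casimir operator whose spectrum is bounded by the first and last rows of an RSK shape.

For the upper bound in Theorem~\ref{thm:km}, we convert $\rho^{\otimes n}$ into a Gaussian observation of $\sqrt{n\rho}$ and analyze its singular vectors with a maximum principle.

\subsection{Related work}

Keyl's measurement was analyzed nonasymptotically in~\cite{OW16,OW17}, and a debiased variant~\cite{PSW25} attains the optimal worst-case rate for fidelity tomography. Tomography of a single eigenvector is studied in~\cite{LTHC26} as a benchmark for purity amplification, where the output is a quantum state. Nonasymptotic bounds for purity amplification are derived from the RSK algorithm in~\cite{SSW26}. We know of no earlier characterization of $\Opt_{k,m}$ that covers all $\alpha$ and $n$.

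Several of our ingredients come from elsewhere. For classical PCA, Rei{\ss} and Wahl~\cite{RW20} combined trivial and perturbative upper bounds, and Wahl~\cite{Wah21} proved lower bounds in terms of doubly substochastic matrices with entries bounded by inverse Fisher informations. Section~\ref{sec:pairs} is a quantum version of his argument, with the right-logarithmic-derivative inequality~\cite{YL73} in place of the classical one. Path crossing is a standard device in last-passage percolation; see, e.g.,~\cite{DOV22}. The measurement in Theorem~\ref{thm:km} is essentially Hayashi's pure-state measurement~\cite{Hay98}, applied through the reduction of~\cite{TWZ25,PSTW25}. The eigenvector dynamics used to analyze it go back to Bru~\cite{Bru89}, and the idea of applying a maximum principle to such dynamics is due to Bourgade and Yau~\cite{BY17}.

\subsection{Future work}

We did not prove that Keyl's measurement itself satisfies Theorem~\ref{thm:km}. In particular, we expect the companion bound $\E[1-v_i^\dagger Q_kv_i]\le\sum_{j>k}c_{ij}$ to hold for $i\le k$, but our argument does not give it.

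\subsection{Organization}

Section~\ref{sec:prelim} collects the background. We prove Theorem~\ref{thm:keyl} in Section~\ref{sec:excess} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:upper} finishes Theorem~\ref{thm:km} and Corollary~\ref{cor:loss}, and Section~\ref{sec:pca} proves Theorem~\ref{thm:pca}.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
We write $\lambda_{\le k}=\lambda_1+\cdots+\lambda_k$, and likewise for other sequences. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The standard basis vectors are $e_a$ and the matrix units are $E_{ab}=e_ae_b^\dagger$. On $(\C^d)^{\otimes n}$, the operator $J_{ab}$ is the sum of the $n$ copies of $E_{ab}$ acting on the individual factors.
\end{notation}

\subsection{Schur--Weyl duality and RSK}

Schur--Weyl duality decomposes $(\C^d)^{\otimes n}$ as $\bigoplus_\lambda\mathrm{Sp}_\lambda\otimes V_\lambda$, where $(\pi_\lambda,V_\lambda)$ is the irreducible representation of $U(d)$ with highest weight $\lambda$. Let $\Pi_\lambda$ project onto the $\lambda$-summand, and let $\sh(w)$ be the RSK shape of a word $w$. For \emph{any} ordering of the alphabet $[d]$,
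\begin{equation}\label{eq:SW}
\tr\big(\Pi_\lambda\diag(x)^{\otimes n}\big)=\sum_{w\in[d]^n:\ \sh(w)=\lambda}x_{w_1}\cdots x_{w_n},
\end{equation}
since both sides equal $\dim(\mathrm{Sp}_\lambda)$ times a Schur polynomial. By Pieri's rule, $V_\lambda\otimes\C^d=\bigoplus_aV_{\lambda+e_a}$ and $V_\lambda\otimes\overline{\C^d}=\bigoplus_aV_{\lambda-e_a}$, omitting weights that are not nonincreasing.

Let $\xi_\lambda\in V_\lambda$ be a unit highest-weight vector. \emph{Keyl's measurement} has outcomes $(\lambda,U)$ and POVM elements
\[
\dim(V_\lambda)\cdot I_{\mathrm{Sp}_\lambda}\otimes\pi_\lambda(U)\xi_\lambda\xi_\lambda^\dagger\pi_\lambda(U)^\dagger\,dU,
\]
where $dU$ is Haar measure. Its output basis is $u_a=Ue_a$.

Greene's theorem~\cite{Gre74} says that $\sh(w)_{\le k}$ is the largest size of a union of $k$ weakly increasing subsequences of $w$. We record a well-known consequence.

\begin{lemma}\label{lem:minmax}
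Let $w$ be a word of length $n$, and let $\lambda$ be the shape of its restriction to the letters $[r]$. For $f:[n]\to[r]$, let $H(f)=\#\{t:w_t=f(t)\}$. Then $\lambda_1$ is the maximum of $H$ over nondecreasing $f$, and $\lambda_r$ is the minimum of $H$ over nonincreasing $f$.
\end{lemma}
\begin{proof}
The first claim is immediate. By the theorems of Greene and Dilworth, $\lambda_r$ is the least number of deletions that destroy every subsequence $r,r-1,\dots,1$. Let $f$ be nonincreasing. Along such a subsequence, $f(t)-w_t$ starts nonpositive, ends nonnegative, and rises by at most $1$ per step, so it vanishes somewhere. Hence $\lambda_r\le H(f)$.

Conversely, make $\lambda_r$ suitable deletions. Scan the word with a counter that starts at $r$ and drops by $1$ whenever it equals the current undeleted letter. The counter never reaches $0$. If $f(t)$ is its value after step $t$, then $w_t=f(t)$ only at deleted positions.
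\end{proof}

We need two further results of O'Donnell and Wright.

\begin{theorem}[{\cite[Theorems~1.4 and~1.10]{OW17}}]\label{thm:rows}
Let $\lambda$ be the shape of an $\alpha$-random word of length $n$. For each $k\in[d]$,
\[
|\E\lambda_k-\alpha_kn|\le2\sqrt n\qquad\text{and}\qquad\E\sum_{i\le k}\big(\sqrt{\lambda_i/n}-\sqrt{\alpha_i}\big)^2\le\frac{46kd}n.
\]
\end{theorem}

\subsection{Cuts and flows}

\begin{lemma}\label{lem:trim}
Let $(u_a)$ be any orthonormal basis and let $0\le a\le k\le m\le b\le d$. Then
\[
\Delta_m(Q_k)\le(k-a)+(b-m)+\Delta_b(Q_a),\qquad\Delta_k(Q_m)\le(k-a)+(b-m)+\Delta_a(Q_b).
\]
\end{lemma}
\begin{proof}
We have $\tr(Q_kP_m)\ge\tr(Q_aP_m)\ge\tr(Q_aP_b)-(b-m)$, which is the first claim. For the second, exchange the two bases.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $k\le m$, and let $c$ be either of the arrays~\eqref{eq:c} and~\eqref{eq:cl}. There is a matrix $(\varphi_{ij})_{i\le k,\,j>m}$ with $0\le\varphi_{ij}\le c_{ij}$, with all row and column sums at most $1$, and with total sum $\Cut_{k,m}(c)$.
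\end{lemma}
\begin{proof}
Join a source to each $i\le k$, and each $j>m$ to a sink, with capacity $1$. Join $i$ to $j$ with capacity $c_{ij}$. A cut is specified by sets $A\subseteq[k]$ and $B\subseteq(m,d]$, and its capacity is $(k-|A|)+(d-m-|B|)+\sum_{A\times B}c_{ij}$. Since $c_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$, some minimum cut has $A=[a]$ and $B=(b,d]$. Now apply the max-flow min-cut theorem.
\end{proof}

Finally, leakage is unchanged when $Q$ and $P_m$ are both replaced by their complements. If we also reverse the order of the indices, the case $k>m$ becomes the case $k<m$. We call this symmetry \emph{reversal}.

\section{Differentiating the excess}\label{sec:excess}

In this section we prove Theorem~\ref{thm:keyl}. Keyl's measurement is unitarily covariant, so we may take $\rho=\diag(\alpha)$ and $v_i=e_i$. By continuity, we may assume that the $\alpha_i$'s are distinct and positive. Fix $k<j$, and write $L(w)=\sh(w)_{\le k}$. Deleting one letter lowers $L$ by $0$ or $1$, and in the latter case its position is pivotal.

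\begin{proposition}\label{prop:pivotal}
Order the alphabet in any way, and let $w$ be an $\alpha$-random word of length $n+1$. Then
\[
(n+1)\,\alpha_j\,\E[(Q_k)_{jj}]\le\E\,\#\{\text{pivotal $j$'s in $w$}\}.
\]
\end{proposition}
\begin{proof}
Let $\cM$ be Keyl's POVM, and define $W=\int\cM(d\lambda,dU)\otimes Q_k$ on $(\C^d)^{\otimes n}\otimes\C^d$. Then $0\preceq W\preceq I$ and $\E[(Q_k)_{jj}]=\tr(W(\rho^{\otimes n}\otimes E_{jj}))$. Let $\Pi$ project onto
\[
\bigoplus_\lambda\bigoplus_{b\le k}\mathrm{Sp}_\lambda\otimes V_{\lambda+e_b}.
\]
The vector $\xi_\lambda\otimes e_a$ has weight $\lambda+e_a$, which is not a weight of $V_{\lambda+e_b}$ for $b>a$. So for $a\le k$ this vector, and all its rotations, lie in $\bigoplus_{b\le k}V_{\lambda+e_b}$. Therefore $W=\Pi W\Pi\preceq\Pi$.

Let $\Lambda_n=\sum_{\lambda\vdash n}\lambda_{\le k}\Pi_\lambda$, so that $\Pi=\Lambda_{n+1}-\Lambda_n\otimes I$. Define the polynomial $F_n(x)=\tr(\Lambda_n\diag(x)^{\otimes n})$. Because $\Lambda_{n+1}$ commutes with permutations of the factors,
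\[
(n+1)\,\alpha_j\tr\big(\Pi(\rho^{\otimes n}\otimes E_{jj})\big)=\alpha_j\,\partial_jF_{n+1}(\alpha)-(n+1)\,\alpha_jF_n(\alpha).
\]
By~\eqref{eq:SW}, the right-hand side is $\E\sum_{t:\,w_t=j}\big(L(w)-L(w\setminus t)\big)$, where $w\setminus t$ is $w$ with position $t$ deleted. This is the expected number of pivotal $j$'s.
\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:cross}
Let $j$ be the least letter of an ordered alphabet, and let $\mathcal B$ be a nonempty initial segment of the alphabet. Form $w'$ from $w$ by deleting all letters outside $\mathcal B$ and appending any word over $\mathcal B$. Then every $j$ that is pivotal in $w$ is pivotal in $w'$.
\end{lemma}
\begin{proof}
Let $z$ be $w$ followed by the appended word. Then $w$ and $w'$ are the restrictions of $z$ to certain sets of positions $S$ and $S'$. Say that nondecreasing functions $f_1,\dots,f_k$, with values in the alphabet or $\infty$, \emph{cover} $t$ if $f_a(t)=z_t$ for some $a$. By Greene's theorem, $L(S)$ is the largest number of positions in $S$ that such a family can cover. Fix $t_0\in S$ with $z_{t_0}=j$. It suffices to show that
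\begin{equation}\label{eq:cross}
L(S)+L(S'\setminus t_0)\le L(S\setminus t_0)+L(S').
\end{equation}

Take an optimal family $(f_a)$ for $S$ that equals $\infty$ beyond $S$, and an optimal family $(g_a)$ for $S'\setminus t_0$ with values in $\mathcal B$. After sorting pointwise, we may assume $f_1\le\cdots\le f_k$ and $g_1\le\cdots\le g_k$. Use the family $(f_a\vee g_a)$ on $S\setminus t_0$ and the family $(f_a\wedge g_a)$ on $S'$. We check that no position $t$ is counted fewer times than before.
\begin{itemize}
\item If $t_0$ is covered by $f$, it is covered by $f\wedge g$, because $j$ is the least letter.
\item If $t\in S\setminus S'$ is covered by $f$, it is covered by $f\vee g$, because $z_t$ exceeds all values of $g$.
\item If $t\in S'\setminus S$ is covered by $g$, it is covered by $f\wedge g$, because $f_a(t)=\infty$.
\item Any remaining $t$ lies in all four sets. If one old family covers it, so does one new family. Suppose both do, say $f_a(t)=g_b(t)=z_t$ with $a\le b$ (the other case is symmetric). Then $g_a(t)\le z_t\le f_b(t)$, so $t$ is covered by both $f_a\vee g_a$ and $f_b\wedge g_b$.
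\end{itemize}
This proves~\eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:keyl}]
Order the alphabet with $j$ first, then $1,\dots,k$, then the remaining letters. Let $\mathcal B=\{j,1,\dots,k\}$. For $0<y<\alpha_k$, consider a random word of length $N$ over $\mathcal B$ with letter probabilities proportional to $y,\alpha_1,\dots,\alpha_k$. The letter $j$ has probability $\theta=y/(y+\alpha_{\le k})$. Let $\Piv_N(y)$ be the expected number of pivotal $j$'s. By Lemma~\ref{lem:cross}, $\Piv_N$ is nondecreasing in $N$. Also, restricting an $\alpha$-random word to $\mathcal B$ and padding it back to length $n+1$ with fresh letters produces such a word with $y=\alpha_j$. So Proposition~\ref{prop:pivotal} and Lemma~\ref{lem:cross} give
\begin{equation}\label{eq:topiv}
(n+1)\,\alpha_j\,\E[(Q_k)_{jj}]\le\Piv_{n+1}(\alpha_j).
\end{equation}

Write the expectation of $L$ as $\overline L_N(y)=N(1-\theta)+\Exc_N(y)$. Theorem~\ref{thm:ITW} says that
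\[
\Exc_N(y)\nearrow\Phi(y):=\sum_{i\le k}\frac y{\alpha_i-y}.
\]
Let $h$ be the number of $j$'s in the word. Differentiating the probability of each word gives $y\overline L_N'=\E[hL]-N\theta\overline L_N$, while $\Piv_N=\E[hL]-N\theta\overline L_{N-1}$. Subtracting, and using $y\theta'=\theta(1-\theta)$, we get
\[
\Piv_N=y\,\Exc_N'+N\theta\,(\Exc_N-\Exc_{N-1}).
\]
Fix $0<y_0<y_1<\alpha_k$. For every $N\ge n+1$ it follows that
\[
\int_{y_0}^{y_1}\frac{\Piv_{n+1}(y)}y\,dy\le\Exc_N(y_1)-\Exc_N(y_0)+N\eps_N,\qquad\eps_N:=\int_{y_0}^{y_1}\frac{\Exc_N-\Exc_{N-1}}{y+\alpha_{\le k}}\,dy.
\]
The $\eps_N$ are nonnegative, and they are summable because $\Phi$ is bounded on $[y_0,y_1]$. Hence $N\eps_N\to0$ along a subsequence, and the integral on the left is at most $\Phi(y_1)-\Phi(y_0)$. Its integrand is continuous, so shrinking the interval yields $\Piv_{n+1}(y)\le y\,\Phi'(y)$. Substituting this into~\eqref{eq:topiv} proves the theorem.
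\end{proof}

Summing Theorem~\ref{thm:keyl} over $j>b$ gives $\E\Delta_b(Q_a)\le\sum_{i\le a,\,j>b}c_{ij}$ whenever $a\le b$. Together with Lemma~\ref{lem:trim}, this proves the upper bounds in Theorem~\ref{thm:main}.

\section{Lower bounds}\label{sec:lower}

\subsection{Setup and notation}

Consider any measurement that outputs a rank-$k$ projector $Q$. Modify it by applying the same Haar-random unitary to all copies and undoing this rotation on the output. The resulting POVM $\cM$ is covariant, and its expected leakage on any eigenbasis equals the Haar average of the original one. So it suffices to treat covariant $\cM$, with $\rho=\diag(\alpha)$ and $v_i=e_i$. In particular, our lower bounds hold on average over a Haar-random eigenbasis. Put
\[
R=\rho^{\otimes n},\qquad W=\int\cM(dQ)\otimes Q,\qquad p_i=\E Q_{ii}=\tr\big(W(R\otimes E_{ii})\big).
\]
Then $0\preceq W\preceq I$, and $W$ commutes with every $U^{\otimes(n+1)}$. Covariance also gives $p_i=p_j$ whenever $\alpha_i=\alpha_j$.

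Suppose $\alpha_i>\alpha_j$. Since $J_{ij}$ changes one letter $j$ to $i$, we have $[J_{ij},R]=-(1-\alpha_j/\alpha_i)RJ_{ij}$. Since $W$ commutes with $K=J_{ij}\otimes I+I\otimes E_{ij}$, we have $\tr(W[K,R\otimes E_{ji}])=0$. Expanding the commutator gives
\begin{equation}\label{eq:ward}
p_i-p_j=\Big(1-\frac{\alpha_j}{\alpha_i}\Big)\tr\big(W(RJ_{ij}\otimes E_{ji})\big).
\end{equation}

\subsection{Equal ranks}\label{sec:pairs}

\begin{lemma}\label{lem:pair}
If $\alpha_i>\alpha_j$, then
\[
(p_i-p_j)^2\le\frac{\E|Q_{ij}|^2}{c_{ij}}\le4n(\sqrt{\alpha_i}-\sqrt{\alpha_j})^2\,\E|Q_{ij}|^2.
\]
\end{lemma}
\begin{proof}
The trace in~\eqref{eq:ward} is $\int Q_{ij}\tr(\cM(dQ)RJ_{ij})$. By Cauchy--Schwarz, its square is at most
\[
\int|Q_{ij}|^2\tr(\cM(dQ)R)\cdot\int\tr(\cM(dQ)J_{ji}RJ_{ij})=\E|Q_{ij}|^2\cdot\tr(RJ_{ij}J_{ji})=n\alpha_i\E|Q_{ij}|^2.
\]
This gives the first inequality. The second follows from $\alpha_i-\alpha_j\le2\sqrt{\alpha_i}(\sqrt{\alpha_i}-\sqrt{\alpha_j})$.
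\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $(\varphi_{ij})_{i\le k<j}$ satisfy $0\le\varphi_{ij}\le c_{ij}$ and have row and column sums at most $\eta$. By Jensen's inequality and Lemma~\ref{lem:pair},
\begin{align*}
\E\Delta_k(Q)=\tfrac12\E\|Q-P_k\|_F^2
&\ge\sum_{i\le k<j}\E|Q_{ij}|^2+\frac12\sum_{i\le k}(1-p_i)^2+\frac12\sum_{j>k}p_j^2\\
&\ge\sum_{i\le k<j}\varphi_{ij}\Big[(p_i-p_j)^2+\frac{(1-p_i)^2+p_j^2}{2\eta}\Big].
\end{align*}
The numbers $p_i-p_j$, $1-p_i$, and $p_j$ sum to $1$, so by Cauchy--Schwarz each bracket is at least $1/(1+4\eta)$. For the first bound, take $\varphi$ from Lemma~\ref{lem:flow} and $\eta=1$. For the second, take $\varphi=c$.
\end{proof}

\subsection{Unequal ranks}

The next lemma says that a measurement cannot put noticeable weight on a group of eigenvectors while avoiding one more eigenvector with a nearby eigenvalue. It is important that the size of the group and the squared gap enter through their sum. Applying Lemma~\ref{lem:pair} to each pair would give their product.

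\begin{lemma}\label{lem:middle}
Let $M\subseteq[d]$, let $j\notin M$, and let $\ell=|M|+1$. Suppose that $0\le\alpha^-\le\alpha_l\le\alpha^+$ for all $l\in M\cup\{j\}$, and that one of the following holds:
\[
\text{\rm(i)}\ \ \alpha_j=\alpha^-\text{ and }y_l=p_l\text{ for all }l;\qquad\text{\rm(ii)}\ \ \alpha_j=\alpha^+\text{ and }y_l=1-p_l\text{ for all }l.
\]
Then
\[
\sum_{l\in M}y_l\le56\Big(n\big(\sqrt{\alpha^+}-\sqrt{\alpha^-}\big)^2+\ell\Big)y_j+\frac18.
\]
\end{lemma}
\begin{proof}
If $\alpha^-=\alpha^+$, then $y_l=y_j$ for all $l\in M$ and we are done. Otherwise let $\delta=1-\alpha^-/\alpha^+$. For $l\in M$ let $\delta_l=1-(\alpha_l\wedge\alpha_j)/(\alpha_l\vee\alpha_j)$, read as $0$ if $\alpha_l=\alpha_j$. Then $0\le\delta_l\le\delta$.

Fix a nonempty $S\subseteq\{l\in M:\delta_l>0\}$, and put $T=S\cup\{j\}$ and $r=|T|$. Let $U(r)$ act on the coordinates in $T$, and let $\Pi^T_\lambda$ be its isotypic projectors on $(\C^d)^{\otimes n}$. They commute with every $J_{aa}$, and hence with $R$. Define
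\[
Y=\sum_\lambda\lambda_1\Pi^T_\lambda-J_{jj}\ \text{ in case (i)},\qquad Y=J_{jj}-\sum_\lambda\lambda_r\Pi^T_\lambda\ \text{ in case (ii)}.
\]

\paragraph{Step 1: an operator inequality.}
In case~(i), let $\Omega=\sum_{a,b\in T}J_{ab}\otimes E_{ba}$. Summing~\eqref{eq:ward} gives
\[
\sum_{l\in S}\frac{y_l-y_j}{\delta_l}=\tr\big(W(R\otimes E_{jj})(\Omega-J_{jj}\otimes I)\big).
\]
Both $R\otimes E_{jj}$ and $\Omega$ are supported on, and block diagonal with respect to, the projectors $\Pi^T_\lambda\otimes\sum_{a\in T}E_{aa}$. Let $W_\lambda\succeq0$ be the compression of $W$ to the $\lambda$-block. It commutes with $U(r)$, and thus with the quadratic Casimir operator of $U(r)$ on all $n+1$ factors.

The Casimir operator has the value $\kappa(\mu)=\sum_{a\le r}\mu_a(\mu_a+r+1-2a)$ on the irreducible representation of highest weight $\mu$. On the $\lambda$-block it equals $\kappa(\lambda)+r+2\Omega$. Hence $\Omega$ commutes with $W_\lambda$, and by Pieri's rule its eigenvalues on this block have the form $\lambda_a+1-a\le\lambda_1$. It follows that $\Omega W_\lambda\preceq\lambda_1W_\lambda$, and so
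\begin{equation}\label{eq:casimir}
\sum_{l\in S}\frac{y_l-y_j}{\delta_l}\le\tr\big(W(YR\otimes E_{jj})\big).
\end{equation}

In case~(ii), we replace $W$ by $\int\cM(dQ)\otimes(I-Q)^{\mathsf T}$ for the rest of the proof. This operator also lies between $0$ and $I$ and satisfies $y_l=\tr(W(R\otimes E_{ll}))$, but it commutes with $U^{\otimes n}\otimes\overline U$. Expanding $\tr(W[J_{jl}\otimes I-I\otimes E_{lj},\,R\otimes E_{jl}])=0$ gives $y_l-y_j=-\delta_l\tr(W(RJ_{jl}\otimes E_{jl}))$. Therefore
\[
\sum_{l\in S}\frac{y_l-y_j}{\delta_l}=\tr\big(W(R\otimes E_{jj})(J_{jj}\otimes I-\Omega')\big),\qquad\Omega'=\sum_{a,b\in T}J_{ab}\otimes E_{ab}.
\]
Now the Casimir operator equals $\kappa(\lambda)+r-2\Omega'$ on the $\lambda$-block, whose components have highest weights $\lambda-e_a$. So the eigenvalues of $\Omega'$ there have the form $\lambda_a+r-a\ge\lambda_r$, and~\eqref{eq:casimir} holds again.

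\paragraph{Step 2: the distribution of $Y$.}
Let $w$ be an $\alpha$-random word of length $n$. Let $h$ count its $j$'s, and let $\lambda$ be the shape of its restriction to $T$. Applying~\eqref{eq:SW} on the positions that carry letters of $T$ shows that, in the state $R$, the observable $Y$ is distributed as $\lambda_1-h$ in case~(i) and as $h-\lambda_r$ in case~(ii).

Put $x=n\alpha^+$. The restricted word has expected length at most $x\ell$. Conditioning on this length, Theorem~\ref{thm:rows} and Jensen's inequality give
\[
\E\lambda_1\le x+2\sqrt{x\ell},\qquad\E\lambda_r\ge n\alpha^--2\sqrt{x\ell}.
\]
In both cases, then, $\E Y\le\delta x+2\sqrt{x\ell}$.

For the variance we use Lemma~\ref{lem:minmax} and the one-sided forms of the Efron--Stein inequality. Let $f$ be optimal for $w$. Resampling $w_t$ lowers $\lambda_1$ by at most $1$, and only if the old letter is $f(t)$. Hence $\Var\lambda_1\le\E\lambda_1\le2x+\ell$. Similarly, resampling $w_t$ raises $\lambda_r$ by at most $1$, and only if the new letter is $f(t)$. Hence $\Var\lambda_r\le x$. Since $\Var h\le x$, we get $\Var Y\le6x+2\ell$ in both cases.

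Write $\sigma=\delta^2x$. Then $\delta Y$ has mean at most $2\sigma+\ell$ and variance at most $6\sigma+2\ell$. The inequality $(z-u)_+\le z^2/(4u)$, with $u=12\sigma+4\ell$, gives
\[
\E\big(\delta Y-14\sigma-5\ell\big)_+\le\tfrac18.
\]

\paragraph{Step 3: removing the weights.}
Since $0\preceq W\preceq I$ and $Y$ commutes with $R$, the last display and~\eqref{eq:casimir} imply
\[
\sum_{l\in S}\frac\delta{\delta_l}(y_l-y_j)\le(14\sigma+5\ell)\,y_j+\tfrac18.
\]
This also holds for $S=\emptyset$. Average it over $S=\{l\in M:\delta_l>u\}$, with $u$ uniform in $(0,\delta)$. The left-hand side becomes $\sum_{l\in M}(y_l-y_j)$, because $y_l=y_j$ when $\delta_l=0$. The lemma follows from $\sigma\le4n(\sqrt{\alpha^+}-\sqrt{\alpha^-})^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:km}]
First let $k\le m$. Write
\[
\Delta=\E\Delta_m(Q)=\sum_{j>m}p_j,\qquad\omega=\sum_{k<l\le m}p_l,\qquad\text{so that}\qquad\sum_{i\le k}(1-p_i)=\omega+\Delta.
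\]
Let $\varphi$ be the flow of Lemma~\ref{lem:flow} for $c^{(\ell)}$, and let $F=\Cut_{k,m}(c^{(\ell)})$ be its value. We sum the inequality $1\le(p_i-p_j)^2+2p_j+2(1-p_i)$ against $\varphi$. Lemma~\ref{lem:pair} and $Q^2=Q$ give
\[
\sum\varphi_{ij}(p_i-p_j)^2\le4\sum_{j>m}\sum_i\E|Q_{ij}|^2=4\Delta,
\]
and clearly $\sum\varphi_{ij}p_j\le\Delta$.

For the last term, let $\nu$ be the largest row sum of $\varphi$. It is at most each of $1$, $F$, and $\sum_{j>m}c^{(\ell)}_{kj}$. For $j>m$, case~(i) of Lemma~\ref{lem:middle} with $M=(k,m]$ and $\alpha^+=\alpha_k$ gives $c^{(\ell)}_{kj}(\omega-\frac18)_+\le56p_j$. Hence
\[
\sum\varphi_{ij}(1-p_i)\le\nu(\omega+\Delta)\le\Delta+\frac F8+56\Delta.
\]
Altogether $F\le120\Delta+F/4$, that is, $F\le160\Delta$.

For $k>m$, the same argument applies after reversal. Lemma~\ref{lem:pair} is unchanged when $Q$ is replaced by $I-Q$. In place of case~(i) of Lemma~\ref{lem:middle}, we use case~(ii) with $j\le m$, $M=(m,k]$, and $\alpha^-=\alpha_{k+1}$.
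\end{proof}

\section{One measurement for all ranks}\label{sec:upper}

\subsection{The measurement}

Identify $\C^d\otimes\C^d$ with the $d\times d$ matrices, so that the purifications of $\rho$ are the matrices $\sqrt\rho\,U$ with $U$ unitary.

\begin{theorem}[\cite{TWZ25,PSTW25}]
For each $N$ there is a channel that maps $\rho^{\otimes N}$ to $\E_U(\psi\psi^\dagger)^{\otimes N}$ for every $\rho$, where $\psi=\sqrt\rho\,U$ and $U$ is Haar-random.
\end{theorem}

Let $G$ be a $d\times d$ matrix of independent complex Gaussians with $\E|G_{ab}|^2=1$, and let $\mu$ be its law. The measurement of Theorem~\ref{thm:km} is the following.
\begin{enumerate}
\item Draw $N\sim\mathrm{Poisson}(n)$ conditioned on $N\le n$, and purify $N$ copies of $\rho$.
\item Measure the POVM $(YY^\dagger)^{\otimes N}\mu(dY)/N!$ on the symmetric subspace, with $Y$ viewed as a vector.
\item View $Y$ as a matrix, and output its left singular vectors in decreasing order of singular value.
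\end{enumerate}

The event $N\le n$ has probability at least $\frac12$. So the expectation of any nonnegative loss is at most twice its value for unconditioned $N$. For unconditioned $N$ and fixed $\psi$, the density of $Y$ with respect to $\mu$ is
\[
e^{-n}\sum_{N\ge0}\frac{n^N|\langle Y,\psi\rangle|^{2N}}{N!^2}=\frac1{2\pi}\int_0^{2\pi}\exp\big(2\sqrt n\operatorname{Re}\langle Y,e^{i\theta}\psi\rangle-n\big)\,d\theta.
\]
Thus $Y$ is distributed as $\sqrt{n\rho}\,e^{i\theta}U+G$. The unitary factor does not affect the law of the left singular vectors. By covariance, it therefore suffices to study
\begin{equation}\label{eq:model}
Y=\diag(s)+G,\qquad s_i=\sqrt{n\alpha_i},\qquad v_i=e_i.
\end{equation}

\subsection{A maximum principle}

\begin{proposition}\label{prop:gauss}
In the model~\eqref{eq:model}, for all $k$ and $m$:
\begin{itemize}
\item[\rm(a)] $\displaystyle\E\Delta_m(Q_k)\le\sum_{i\le k\wedge m,\ j>k\vee m}(s_i-s_j)^{-2}$;
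\item[\rm(b)] $\E(Q_k)_{jj}$ is nonincreasing in $j$.
\end{itemize}
\end{proposition}

By continuity, we may assume that $x=(s_i^2)_i$ lies in $\mathcal W=\{x_1>\cdots>x_d>0\}$. Fix $k$. Let $p_j(t,x)$ be $\E(Q_k)_{jj}$ for the matrix $\diag(\sqrt x)+\sqrt t\,G$. Then $p$ is continuous on $[0,1]\times\mathcal W$ and smooth for $t>0$, and $p(0,x)$ is the indicator vector $\chi$ of $[k]$. Put $\gamma(x,y)=(x+y)/(x-y)^2$ and $\gamma_{ij}=\gamma(x_i,x_j)$, and define
\[
\cL=\sum_ix_i\partial_i^2+\sum_i\Big(d+\sum_{l\ne i}\frac{x_i+x_l}{x_i-x_l}\Big)\partial_i,\qquad(\Gamma p)_j=\sum_{l\ne j}\gamma_{jl}(p_l-p_j).
\]
Note that $\gamma_{ij}$ increases as $i$ approaches $j$ from either side.

The expected projector for $Z+\sqrt t\,G$ solves the heat equation in $Z$. By symmetry it has the form $\sum_lp_l(t,x)\zeta_l\zeta_l^\dagger$, where $(x_l,\zeta_l)$ are the eigenpairs of $ZZ^\dagger$. Perturb $Z=\diag(\sqrt x)$ by $\sqrt\eps\,G$. To first order in $\eps$, the change in $ZZ^\dagger$ has mean $\eps dI$, uncorrelated diagonal entries of variance $2\eps x_i$, and off-diagonal entries of mean square $\eps(x_i+x_l)$. By second-order perturbation theory, the eigenvalues then move with generator $\cL$, and $\E|e_j^\dagger\zeta_l|^2=\eps\gamma_{jl}+o(\eps)$ for $l\ne j$. Hence
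\begin{equation}\label{eq:pde}
\partial_tp=(\cL+\Gamma)p.
\end{equation}

\begin{lemma}\label{lem:exact}
The vector $\phi=\Gamma\chi$ satisfies $(\cL+\Gamma)\phi=0$. Consequently, $\chi+t\phi$ solves~\eqref{eq:pde}.
\end{lemma}
\begin{proof}
We have $\phi_j=\sum_{i\le k}\gamma_{ij}$ for $j>k$ and $\phi_i=-\sum_{j>k}\gamma_{ij}$ for $i\le k$. Writing $\gamma$ for $\gamma(x,y)$, define
\begin{align*}
B(x,y)&=(x\partial_x^2+y\partial_y^2)\gamma+d(\partial_x+\partial_y)\gamma+\frac{x+y}{x-y}(\partial_x-\partial_y)\gamma-2\gamma^2,\\
T(x,y,z)&=\frac{x+z}{x-z}\partial_x\gamma+\frac{y+z}{y-z}\partial_y\gamma+\gamma(x,z)\gamma(y,z)-\gamma\cdot\gamma(y,z)-\gamma\cdot\gamma(x,z).
\end{align*}
For $j>k$, expanding gives
\[
\big((\cL+\Gamma)\phi\big)_j=\sum_{i\le k}\Big[B(x_i,x_j)+\sum_{l\ne i,j}T(x_i,x_j,x_l)\Big].
\]
Here, for $l\le k$, we have added the terms $\gamma_{il}(\gamma_{jl}-\gamma_{ij})$, which cancel on exchanging $i$ and $l$. For $j\le k$, the same formula holds with a sum over $i>k$ and the opposite sign.

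The four terms of $B$ are $6\gamma^2-4(x-y)^{-2}$, $2d(x-y)^{-2}$, $-4\gamma^2$, and $-2\gamma^2$. So $B=2(d-2)/(x-y)^2$. Next, view $T$ as a rational function of $z$. At $z=y$, the expression $\gamma(y,z)(\gamma(x,z)-\gamma)$ has a simple pole with residue $2y\,\partial_y\gamma$, which cancels the pole of the second term. By symmetry there is no pole at $z=x$ either. So $T$ equals its value at $z=\infty$, which is $-(\partial_x+\partial_y)\gamma=-2/(x-y)^2$. Each bracket therefore vanishes.
\end{proof}

\begin{lemma}\label{lem:max}
Consider a finite family of functions $V$ on $[0,1]\times\mathcal W$ that are continuous, bounded above, smooth for $t>0$, and nonpositive at $t=0$. Suppose that $(\partial_t-\cL)V\le0$ at every point where $V$ is positive and is a largest member of the family. Then every $V$ is nonpositive.
\end{lemma}
\begin{proof}
Let $H=(d+1)\sum_ix_i-\sum_i\ln x_i-\sum_{i<j}\ln(x_i-x_j)$. Then $H\ge\sum_ix_i$, and the sublevel sets of $H$ are compact in $\mathcal W$. Direct calculation gives
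\[
\cL\sum_ix_i=d^2,\qquad\cL\sum_i\ln x_i=0,\qquad\cL\sum_{i<j}\ln(x_i-x_j)=\sum_{i<j}\gamma_{ij}\ge0.
\]
(The last identity uses the fact that the cyclic sum of $x/((x-y)(x-z))$ is zero.) Thus $\cL H\le C:=(d+1)d^2$.

Suppose some $V$ is positive somewhere. For small $\eps>0$, the quantity $V-\eps(H+(C+1)t)$ has a positive maximum over the family and the domain, attained at some $t>0$. At that point $V$ is positive and largest, yet $(\partial_t-\cL)V\ge\eps(C+1-\cL H)>0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
For~(a), let $q=p-\chi-t\phi$, which solves~\eqref{eq:pde}. For $0\le m\le d$, let
\[
V_m=\sum_{j>m}q_j=\E\Delta_m(Q_k)-t\sum_{i\le k\wedge m,\ j>k\vee m}\gamma_{ij}.
\]
Then $(\partial_t-\cL)V_m=\sum_{i\le m<j}\gamma_{ij}(q_i-q_j)$. Suppose $V_m$ is a largest member of the family at some point. Then $\sum_{a<i\le m}q_i\le0$ for all $a\le m$, and $\sum_{m<j\le b}q_j\ge0$ for all $b\ge m$. In the range $i\le m<j$, the weight $\gamma_{ij}$ is positive, increasing in $i$, and decreasing in $j$. Summation by parts thus gives $\sum_{i\le m}\gamma_{ij}q_i\le0$ for each $j>m$, and $\sum_{j>m}\gamma_{ij}q_j\ge0$ for each $i\le m$. So Lemma~\ref{lem:max} applies. Set $t=1$ and use $\gamma_{ij}\le(s_i-s_j)^{-2}$.

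For~(b), use the family $V_{jl}=p_l-p_j$ with $j<l$. We have
\[
(\partial_t-\cL)V_{jl}=-2\gamma_{jl}V_{jl}+\sum_{i\ne j,l}\big[\gamma_{il}(p_i-p_l)-\gamma_{ij}(p_i-p_j)\big].
\]
Suppose $V_{jl}$ is positive and largest. Then $p_i\ge p_j$ for $i<l$, and $p_i\le p_l$ for $i>j$. For $j<i<l$ the bracket is clearly nonpositive. For $i<j$ it is at most $(\gamma_{il}-\gamma_{ij})(p_i-p_j)\le0$, and for $i>l$ it is at most $(\gamma_{il}-\gamma_{ij})(p_i-p_l)\le0$. So Lemma~\ref{lem:max} applies again.
\end{proof}

\subsection{Using the slack}

\begin{proposition}\label{prop:slack}
In the model~\eqref{eq:model}, with $\ell=|k-m|+1$,
\[
\E\Delta_m(Q_k)\le5\sum_{i\le k\wedge m,\ j>k\vee m}c^{(\ell)}_{ij}.
\]
\end{proposition}
\begin{proof}
We use only Lemma~\ref{lem:trim} and Proposition~\ref{prop:gauss}. Both are invariant under reversal (with $s$ replaced by $-s$), so we may assume $k\le m$. Write $p_j=\E(Q_k)_{jj}$, and let
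\[
a=\#\{i:s_i\ge s_k+\sqrt\ell\},\qquad b=m\vee\#\{j:s_j>s_k-\sqrt\ell\}.
\]
If $i\le k$ and $j>b$, then $(s_i-s_j)^{-2}\le2c^{(\ell)}_{ij}$. So Proposition~\ref{prop:gauss}(a) gives
\begin{equation}\label{eq:far}
\sum_{j>b}p_j\le2\sum_{i\le k,\ j>b}c^{(\ell)}_{ij}.
\end{equation}
If $b=m$ we are done. Otherwise $b-k\ge\ell$. Using part~(b), then Lemma~\ref{lem:trim} and part~(a), we get
\[
\sum_{m<j\le b}p_j\le\frac{b-m}{b-k}\,\E\Delta_k(Q_k)\le\frac{b-m}{b-k}\Big[(k-a)+\sum_{i\le a}\frac{b-k}{(s_i-s_k)^2}+2\sum_{i\le a,\ j>b}c^{(\ell)}_{ij}\Big].
\]
Let $m<j\le b$. If $a<i\le k$, then $s_i-s_j\le2\sqrt\ell$, so $1/(b-k)\le1/\ell\le5c^{(\ell)}_{ij}$. If $i\le a$, then $\sqrt\ell\le s_i-s_k$ and $s_i-s_j\le2(s_i-s_k)$, so $(s_i-s_k)^{-2}\le5c^{(\ell)}_{ij}$. The last display is therefore at most
\[
5\sum_{i\le k,\ m<j\le b}c^{(\ell)}_{ij}+2\sum_{i\le k,\ j>b}c^{(\ell)}_{ij}.
\]
Adding~\eqref{eq:far} proves the claim.
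\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:km}]
Let $(a,b)$ achieve the minimum in $\Cut_{k,m}(c^{(\ell)})$. By Proposition~\ref{prop:slack} and the factor of $2$ from conditioning, our measurement makes both $\E\Delta_b(Q_a)$ and $\E\Delta_a(Q_b)$ at most $10\sum_{i\le a,\,j>b}c^{(b-a+1)}_{ij}$. Since $b-a+1\ge\ell$, Lemma~\ref{lem:trim} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Summing by parts in both indices gives
\begin{equation}\label{eq:layers}
\Loss_{f,g}=\sum_{k,m<d}(f_k-f_{k+1})(g_m-g_{m+1})\,\Delta_m(Q_k).
\end{equation}
The coefficients are nonnegative. The upper bounds of Theorem~\ref{thm:km} hold for a single measurement, and the lower bounds hold for a single (Haar) distribution of the eigenbasis. Hence both can be summed.
\end{proof}

Combining~\eqref{eq:layers} with Proposition~\ref{prop:slack} directly also gives the following convenient bound for our measurement. Terms with zero numerator are omitted.
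\begin{equation}\label{eq:pairs}
\E\Loss_{f,g}\le\frac{10}n\sum_{i<j}\frac{(f_i-f_j)(g_i-g_j)}{(\sqrt{\alpha_i}-\sqrt{\alpha_j})^2}.
\end{equation}

\section{PCA with Hellinger error}\label{sec:pca}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pca}]
Since constants do not matter, we may use $2n$ copies. Obtain $\lambda$ by weak Schur sampling on the first half, and put $\widehat\alpha=\lambda/n$. Obtain $(u_a)$ from the second half by the measurement of Theorem~\ref{thm:km}. Output $\widehat\rho=\sum_{a\le k}\widehat\alpha_au_au_a^\dagger$.

Let $g_i=\sqrt{\alpha_i}$ and $r_a=u_a^\dagger\sqrt\rho\,u_a$. With all sums over $a\le k$,
\begin{align*}
\DHsq(\widehat\rho,\rho)&=1-\sum r_a^2+\sum\big(\sqrt{\widehat\alpha_a}-r_a\big)^2\\
&\le\alpha_{>k}+\sum(g_a^2-r_a^2)+2\sum(g_a-r_a)^2+2\sum\big(\sqrt{\widehat\alpha_a}-g_a\big)^2\\
&=\alpha_{>k}+\sum(r_a^2-g_a^2)+4\sum g_a(g_a-r_a)+2\sum\big(\sqrt{\widehat\alpha_a}-g_a\big)^2.
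\end{align*}
In the last line, the first sum is nonpositive, because $\sum r_a^2\le\tr(\rho Q_k)\le\alpha_{\le k}$. The third has expectation at most $46kd/n$, by Theorem~\ref{thm:rows}. The second equals
\[
\Loss_{f,g}+g_k\,\Loss_{\chi,g},
\]
where $f_a=(g_a-g_k)_+$ and $\chi$ is the indicator of $[k]$. By~\eqref{eq:pairs}, $\E\Loss_{f,g}\le10kd/n$.

It remains to bound $g_k\E\Loss_{\chi,g}$, and we may assume $g_k>0$. For $\theta>0$, write $g=g'+g''$, where $g''$ is $g$ clipped to the interval $[g_k-\theta,g_k+\theta]$. Both parts are nonincreasing. Since $\Delta_m(Q_k)\le k$, equation~\eqref{eq:layers} gives $\Loss_{\chi,g''}\le2\theta k$. For $i\le k<j$, the difference $g'_i-g'_j$ is at most $g_i-g_j$, and it vanishes unless $g_i-g_j\ge\theta$. At most $D=4\alpha_{>k}/\alpha_k$ indices $j>k$ have $g_j>g_k/2$. So~\eqref{eq:pairs} gives
\[
\E\Loss_{\chi,g'}\le\frac{10}n\sum_{\substack{i\le k<j\\ g_i-g_j\ge\theta}}\frac1{g_i-g_j}\le\frac{20kd}{ng_k}+\frac{10kD}{n\theta}.
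\]
Take $\theta=\sqrt{D/n}$, or let $\theta\to0$ if $D=0$. We obtain $g_k\E\Loss_{\chi,g}\le20kd/n+24k\sqrt{\alpha_{>k}/n}$, as required.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pca}]
Let $Q$ be a rank-$k$ projector whose range contains that of $\widehat\rho$. By~\eqref{eq:layers} with $f=\chi$ and $g=\alpha$,
\[
\DHsq(\widehat\rho,\rho)\ge\|(I-Q)\sqrt\rho\|_F^2=\alpha_{>k}+\tr\big(\rho(P_k-Q)\big)\ge\alpha_{>k}+(\alpha_k-\alpha_{k+1})\,\Delta_k(Q).
\]
By Section~\ref{sec:pairs}, the worst-case expected excess on spectrum $\alpha$ is therefore at least $\frac15(\alpha_k-\alpha_{k+1})\sum\varphi_{ij}$, for any $0\le\varphi\le c$ with row and column sums at most $1$.

First let $\alpha$ be uniform on $[k]$. Then $c_{ij}=k/n$ for $i\le k<j$, and we may take $\varphi=c$ because $n\ge kd$. The excess is at least $k(d-k)/(5n)\ge kd/(10n)$. If $\tau\le k^2/n$, then $k\sqrt{\tau/n}\le kd/n$ and we are done.

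Otherwise let $\delta=k/\sqrt{n\tau}<1$, and consider also the spectrum with
\[
\alpha_2=\cdots=\alpha_k=(1+\delta)\frac\tau k,\qquad\alpha_{k+1}=\cdots=\alpha_{2k}=\frac\tau k,
\]
and all remaining mass on $\alpha_1$. It is sorted, since $\alpha_1\ge1-3\tau\ge2\tau/k$, and its tail mass is $\tau$. For $2\le i\le k<j\le2k$ we have $c_{ij}\ge k/(n\tau\delta^2)=1/k$. Putting $\varphi_{ij}=1/k$ on these pairs gives a flow of value $k-1$. So the excess is at least
\[
\frac{\delta\tau}k\cdot\frac{k-1}5\ge\frac k{10}\sqrt{\frac\tau n}.\qedhere
\]
\end{proof}

\end{document}
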